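# Sharp limits on the advantage of linear residualization over causality-aware confounding adjustment in anticausal classification tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear residualization and causality-aware adjustment are two ways of removing confounders from the inputs of a learner. Chaibub Neto (2020) proved that the second leaves every input at least as strongly covariant with the output, and conjectured that linear classifiers therefore have better accuracy and AUC under it. We show that both conjectures fail in correctly specified models, and determine exactly by how much. For every prevalence, confounding strength and performance of the causality-aware classifier, we find the best performance that residualization can approach. It can gain up to 1/4 in AUC or accuracy, and can multiply the excess of the AUC over chance by up to 3, but no more. The AUC bound rests on an exact nonlinear form of the 123 theorem of Alon and Yuster, which we also prove. Even with Gaussian errors, logistic regression on residualized inputs can make an arbitrarily small fraction of the errors of the best classifier on causality-aware inputs.

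## 1 Introduction

Linear residualization regresses the inputs of a learner on the confounders and keeps the residuals. Causality-aware adjustment [2] includes the output in this regression and subtracts only the confounder term. The two were compared in [1] for anticausal tasks, where the output causes the inputs. There it is shown that residualization multiplies each input-output covariance by $1-\rho$, where $\rho$ is the squared multiple correlation between the output and the confounders. Causality-aware adjustment is proved to have the smaller mean squared error for one or two inputs, and is conjectured [1, Section 3] to be better in accuracy and in area under the ROC curve (AUC) as well. The errors are not assumed to be Gaussian.

In this paper, we determine how far the comparison extends to classification. A two-point error and a binary confounder refute both conjectures. Nevertheless, the advantage of residualization obeys bounds that do not depend on the error distribution or on the numbers of inputs and confounders. We find these bounds and construct matching examples over the whole parameter range.

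Among related studies, Pfeuffer et al. [3] show that decorrelating predictions from confounders discards a mediated part of the signal, and measure the loss in mean square. Hamdan et al. [4] found empirically that residualizing features of limited precision creates small differences that nonlinear learners can exploit. Our discrete examples use a related effect, but with linear scores. We know of no earlier worst-case comparison of the two adjustments in AUC or accuracy.

The AUC problem leads to the 123 theorem of Alon and Yuster [5]. It states that $P(|Z-Z'|\le 2)<3P(|Z-Z'|\le 1)$ for i.i.d. real variables, and that 3 is optimal. Later work extends this type of comparison to Banach spaces and groups [6, 7]. We need the exact maximum of the first probability given the second, which to our knowledge has not been determined. Our derivation uses the mass-transfer argument of Motzkin and Straus [8], and Katona's passage from finite configurations to distributions (see [7, Section 2]). The extremal distributions are discrete counterparts of the extremizers of the sharp Nash inequality of Carlen and Loss [9].

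## 2 Background

### 2.1 Notation and performance metrics

The output $Y\in\{0,1\}$ distinguishes cases from controls. We write $p=P(Y=1)$ and $q=1-p$, and label the classes so that $0<p\le q$. The AUC of a score $S$ is the probability that a case scores above an independent control, with ties counted one half. We also use the Gini index and the error rate at the best threshold,
$$G=2\,\mathrm{AUC}-1,\qquad \mathrm{ERR}=\inf_t P(1\{S>t\}\ne Y),$$
and put $\mathrm{ACC}=1-\mathrm{ERR}$. Note that $\mathrm{ERR}\le p$. Subscripts $c$ and $r$ denote causality-aware adjustment and residualization.

### 2.2 The confounded anticausal classification task

The inputs follow the linear structural model
$$\boldsymbol X=\boldsymbol\Gamma_{XA}\boldsymbol A+\boldsymbol\gamma\,Y+\boldsymbol W,\tag{1}$$
where $\boldsymbol A$ is the vector of confounders, $\boldsymbol\gamma\ne0$, all variances are finite, and $\boldsymbol W$ is independent of $(\boldsymbol A,Y)$. The intercept is absorbed in $\boldsymbol W$. The laws of $\boldsymbol W$ and $(\boldsymbol A,Y)$ are otherwise arbitrary. As in the conjectures of [1], fitted coefficients take their population values and there is no dataset shift.

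Let $L$ be the least squares projection of $Y$ on $(1,\boldsymbol A)$, and put
$$R=Y-L,\qquad \rho=\frac{\operatorname{Var}(L)}{\operatorname{Var}(Y)},\qquad m=1-\rho .$$
We assume $0<\rho<1$.

### 2.3 The two adjustments

Causality-aware adjustment subtracts $\boldsymbol\Gamma_{XA}\boldsymbol A$ from $\boldsymbol X$, whereas residualization subtracts the projection of $\boldsymbol X$ on $(1,\boldsymbol A)$. Up to additive constants,
$$\boldsymbol X_c=\boldsymbol\gamma Y+\boldsymbol W,\qquad \boldsymbol X_r=\boldsymbol\gamma R+\boldsymbol W .$$
A *direction* is a vector $\boldsymbol w$ with $\boldsymbol w^T\boldsymbol\gamma>0$, so that cases score higher on average. After rescaling, it gives the scores
$$S_c=Y+Z,\qquad S_r=R+Z,\qquad Z=\boldsymbol w^T\boldsymbol W/\boldsymbol w^T\boldsymbol\gamma .\tag{2}$$

### 2.4 A note on the linear learners covered

We state our results for the scores (2) in an arbitrary direction. This covers three situations.

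1. With one input, it covers every linear learner whose slope has the sign of $\gamma$, including logistic regression.
2. With any number of inputs, it covers least squares and linear discriminant analysis. If $\boldsymbol\Sigma=\operatorname{Cov}(\boldsymbol W)$ is invertible, the Sherman–Morrison formula shows that both adjustments select the direction $\boldsymbol\Sigma^{-1}\boldsymbol\gamma$.
3. It covers the comparison in which each adjustment uses its own best direction, because our bounds are continuous and monotone in the causality-aware performance.

All our examples have one input, so the bounds are sharp in each situation.

## 3 Results

We begin with the probability inequality behind the AUC bound. For $0<\alpha\le2\pi/3$, let $n=n(\alpha)=\lceil2\pi/\alpha\rceil-1$, and define
$$M(\alpha)=\frac{2-2\cos\alpha}{n-\tan(n\alpha/2)\cot(\alpha/2)},\qquad
\Psi(g)=\inf_{0<\alpha\le2\pi/3}\big\{(1+2\cos\alpha)g+M(\alpha)\big\}.$$

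**Theorem 1.** *For i.i.d. real random variables $Z$ and $Z'$,*
$$P(|Z-Z'|<2)\le\Psi\big(P(|Z-Z'|<1)\big).$$
*For every $g\in(0,1]$, equality holds for some finitely supported, integer-valued $Z$ with $P(Z=Z')=g$.*

The function $\Psi$ is concave and nondecreasing on $[0,1]$. It satisfies
$$\min\{2g,1\}\le\Psi(g)\le\min\{3g,\ g+\tfrac12,\ 1\},\qquad \lim_{g\downarrow0}\Psi(g)/g=3,\tag{3}$$
and
$$\Psi\Big(\frac3{2N}\Big)=\frac{7+2\cos(2\pi/N)}{2N},\qquad N=3,4,\dots\tag{4}$$

The prevalence and the confounding strength enter the main results through the single number
$$\theta=\frac{q(1-\rho)}{q(1-\rho)+\rho}\in(0,1-\rho).$$

**Theorem 2.** *In model (1),*
$$G_r\le(1-\theta)G_c+\theta\,\Psi(G_c).$$
*For every $p\in(0,1/2]$, $\rho\in(0,1)$ and value of $G_c$ in $(0,1]$, the right side is the supremum of $G_r$ over models with these values. It is approached with one input and one real confounder taking three values.*

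**Theorem 3.** *In model (1),*
$$\mathrm{ERR}_r\ge \mathrm{ERR}_c-\theta\min\Big\{\mathrm{ERR}_c,\ p\Big(1-\frac{\mathrm{ERR}_c}{q}\Big)\Big\}.$$
*For every $p\in(0,1/2]$, $\rho\in(0,1)$ and value of $\mathrm{ERR}_c$ in $[0,p)$, the right side is the infimum of $\mathrm{ERR}_r$ over models with these values. It is approached with one input and one real confounder taking three values.*

The proofs are in Supplementary Sections S1 and S2. Together with (3), the theorems give
$$\mathrm{AUC}_r-\mathrm{AUC}_c\le\theta/4,\qquad G_r\le(1+2\theta)G_c,$$
$$\mathrm{ACC}_r-\mathrm{ACC}_c\le\theta pq,\qquad \mathrm{ERR}_r\ge(1-\theta)\mathrm{ERR}_c .$$
Each constant is optimal for every $(p,\rho)$. To see this, take $G_c=1/2$ in the first bound, $G_c\downarrow0$ in the second, and $\mathrm{ERR}_c=pq$ in the last two.

Since $\theta\to1-\rho$ as $p\to0$, the best ratios valid at all prevalences are
$$G_r\le(3-2\rho)\,G_c,\qquad \mathrm{ERR}_r\ge\rho\,\mathrm{ERR}_c .\tag{5}$$
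These are the classification counterparts of the identity $\operatorname{Cov}(\boldsymbol X_r,Y)=(1-\rho)\operatorname{Cov}(\boldsymbol X_c,Y)$ of [1].

The mechanism is as follows. Causality-aware adjustment separates every case from every control by a signal of exactly 1. Residualization lowers the average separation to $1-\rho$, but can raise it slightly above 1 for a fraction of the pairs approaching $\theta$. Covariances record only the average, whereas a slight increase can reverse the order of a pair. As $\rho\to0$ we have $\theta\to1$, so the worst case occurs when the two adjustments have almost identical covariances.

## 4 Illustrations

Let $A$ be a fair binary confounder with $P(Y=1\mid A)=0.4+0.2A$. Let $X=A+Y+W$, where $W=\pm0.55$ with equal probabilities. The centered inputs have the following laws among cases, and the reflected laws among controls.

| Adjustment | Values | Probabilities | AUC | Logistic regression accuracy |
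|---|---|---|---|---|
| Causality-aware | $-0.05,\ 1.05$ | $0.5,\ 0.5$ | 0.75 | 0.50 |
| Residualization | $-0.15,\ 0.05,\ 0.95,\ 1.15$ | $0.3,\ 0.2,\ 0.3,\ 0.2$ | 0.79 | 0.70 |

The last column uses the usual probability cutoff 1/2, which by symmetry puts the threshold at zero. Both conjectures thus fail for logistic regression, the classifier used in [1]. Theorem 3 shows that tuning the threshold does not restore the accuracy conjecture in general.

The next table gives the supremum of $\mathrm{AUC}_r$, computed from (3) and (4). The last row uses Theorem 4 below.

| $\mathrm{AUC}_c$ | 0.550 | 0.625 | 0.650 | 0.700 | 0.750 |
|---|---|---|---|---|---|
| All models | 0.647 | 0.833 | 0.881 | 0.950 | 1.000 |
| $p=1/2,\ \rho=0.2$ | 0.615 | 0.764 | 0.804 | 0.867 | 0.917 |
| One binary confounder | 0.574 | 0.677 | 0.708 | 0.763 | 0.813 |

## 5 Assessing the role of the assumptions

In the extremal models for Theorems 2 and 3, the error is discrete and $Y$ is a nonlinear function of $A$. Neither feature is essential. The scores take finitely many values, and no case ties with a control. Hence we may add a little Gaussian noise to $W$, and give every $(A,Y)$ cell positive probability, while changing $\rho$ and the metrics arbitrarily little.

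The advantage of residualization is smaller when the regression on the confounder is saturated, as it is for a single variable such as sex or study site.

**Theorem 4.** *If $\boldsymbol A$ consists of the indicators of one categorical variable with $k\ge2$ levels, then*
$$G_r\le G_c+\frac{k-1}{2k}\big(\Psi(G_c)-G_c\big).$$
*For every $p$ and every value of $G_c$ in $(0,1]$, this is the supremum over such models, with $\rho$ unrestricted.*

The proof is in Section S3. For a binary confounder, the sharp AUC gap is $1/16$ and the sharp Gini ratio is $3/2$.

Independence of the error, on the other hand, cannot be weakened to $E[W\mid A,Y]=0$. Take $\gamma=1$ and the confounder of Lemma 4 in the Supplement. Let $W=0$ for controls. For cases, independently of $A$, let $W=-1$ with probability $1-\eta$ and $W=(1-\eta)/\eta$ otherwise. Then $X_c=0$ for all controls and for a fraction $1-\eta$ of the cases, so no function of $X_c$ has AUC above $(1+\eta)/2$. After residualization, every case with $A=-\varepsilon$ outranks every control. Thus $\mathrm{AUC}_r\ge\theta_\varepsilon$, which tends to 1 as $\rho\to0$.

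## 6 On the failure of the accuracy conjecture under Gaussian errors

With one input and a Gaussian error, the likelihood ratio of $X_c$ is monotone. Hence $\mathrm{ERR}_c$ is the smallest error of any classifier based on $X_c$, linear or not. Even here, the second bound in (5) cannot be improved.

**Theorem 5.** *Consider model (1) with one input, one confounder, a Gaussian error and a fixed value of $\rho$.*

*(a) The infimum of $\mathrm{ERR}_r/\mathrm{ERR}_c$ over these models is $\rho$.*

*(b) If $\rho<1/2$, there is a sequence of these models along which logistic regression on $X_r$, with probability cutoff $1/2$, has error at most $(\sqrt{2\rho}+o(1))\,\mathrm{ERR}_c$.*

The proof is in Section S4. The models have $p\to0$ and noise variance of order $1/\log(1/p)$, so the theorem concerns relative errors for very rare outcomes. For small $\rho$, the Bayes classifier on $X_c$ misses almost every case. Logistic regression on $X_r$ finds most of them, and almost all its positive calls are correct.

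## 7 Final remarks

The covariance ordering of [1] does not extend to accuracy or AUC. Theorems 2 and 3 give the strongest distribution-free statements that can replace the two conjectures. They are worst-case population results without dataset shift, and do not affect the stability arguments for causality-aware adjustment.

With several inputs and non-Gaussian errors, logistic regression may select different directions under the two adjustments. Our bounds then compare the residualized classifier with the best causality-aware direction, rather than with the fitted one. We also do not know the optimal ratio in Theorem 5(b), which lies between $\rho$ and $\sqrt{2\rho}$.

---

# SUPPLEMENT

## S1 Proof of Theorem 1

We first treat distributions on the integers, and then reduce the general case to them.

### S1.1 The integer case

For a finitely supported sequence $a=(a_i)_{i\in\mathbb Z}$, put
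$$Q_\alpha(a)=2\sum_i a_ia_{i+1}-2\cos\alpha\sum_i a_i^2 .$$
Let $N\ge2$ and $2\pi/(N+1)\le\alpha\le\min\{2\pi/N,2\pi/3\}$. Define
$$a_i^{N,\alpha}=\frac{\cos(\alpha(i-N/2))-\cos(N\alpha/2)}{\sin(N\alpha/2)\cot(\alpha/2)-N\cos(N\alpha/2)},\qquad 0\le i\le N,\tag{S1}$$
and $a_i^{N,\alpha}=0$ elsewhere. Since $2\pi/3\le N\alpha/2\le\pi$, the numerators are nonnegative and the denominator is at least $N/2$. The identity
$$\sum_{i=1}^{N-1}\cos(\alpha(i-N/2))=\frac{\sin((N-1)\alpha/2)}{\sin(\alpha/2)}=\sin(N\alpha/2)\cot(\alpha/2)-\cos(N\alpha/2)\tag{S2}$$
shows that $a^{N,\alpha}$ is a probability vector on $\{1,\dots,N-1\}$. By the cosine addition formula, it satisfies
$$a_{i-1}+a_{i+1}-2a_i\cos\alpha=M(\alpha),\qquad 1\le i\le N-1.\tag{S3}$$
This includes the endpoint $\alpha=2\pi/N$, where the denominator of $M$ equals $N$ whether it is evaluated at $n=N-1$ or at $n=N$.

Multiplying (S3) by $a_i$ and summing shows that every probability vector on $\{1,\dots,N-1\}$ satisfying (S3) has $Q_\alpha(a)=M(\alpha)>0$.

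**Lemma 1.** *Every finitely supported probability vector satisfies $Q_\alpha(a)\le M(\alpha)$.*

*Proof.* Fix a finite window of at least $n(\alpha)+1$ consecutive integers. Let $\lambda$ be the maximum of $Q_\alpha$ over probability vectors on this window. By (S1), $\lambda\ge M(\alpha)>0$. Choose a maximizer $a$ with the smallest support.

The support is an interval. Otherwise we could split $a$ at a gap into parts of masses $s$ and $1-s$, and obtain $Q_\alpha(a)\le\lambda(s^2+(1-s)^2)<\lambda$. Label the support $\{1,\dots,N-1\}$, with $N\ge2$. The Lagrange conditions give
$$a_{i-1}+a_{i+1}-2a_i\cos\alpha=\lambda,\qquad1\le i\le N-1,\tag{S4}$$
where the multiplier is identified by multiplying by $a_i$ and summing.

We claim that $\alpha<2\pi/N$. This is clear for $N=2$. For $N\ge3$, let $y_i=\sin(2\pi i/N)$ on the support and $y_i=0$ elsewhere. This vector is nonzero and sums to zero, so (S4) gives
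$$Q_\alpha(a+sy)=\lambda+2s^2\big(\cos(2\pi/N)-\cos\alpha\big)\sum_i y_i^2 .$$
If $\alpha\ge2\pi/N$, we could increase $s$ until a coordinate vanishes without decreasing $Q_\alpha$. This contradicts the choice of $a$ and proves the claim.

Thus $N\le n(\alpha)$, and after translating $a$ we may assume that the window contains $\{0,\dots,N\}$. The first-order conditions at $0$ and $N$ then give $a_1\le\lambda$ and $a_{N-1}\le\lambda$.

Now sum (S4), first with weights 1 and then with weights $\cos(\alpha(i-N/2))$. We obtain
$$(N-1)\lambda=2-2\cos\alpha-(a_1+a_{N-1}),\tag{S5}$$
$$\lambda\,\frac{\sin((N-1)\alpha/2)}{\sin(\alpha/2)}=-(a_1+a_{N-1})\cos(N\alpha/2).\tag{S6}$$
The left side of (S6) is positive, so $\cos(N\alpha/2)<0$. Since $a_1+a_{N-1}\le2\lambda$,
$$\sin\frac{(N-1)\alpha}2\le-2\sin\frac\alpha2\cos\frac{N\alpha}2=\sin\frac{(N-1)\alpha}2-\sin\frac{(N+1)\alpha}2 .$$
Hence $\sin((N+1)\alpha/2)\le0$, which forces $(N+1)\alpha\ge2\pi$. Therefore $N=n(\alpha)$. Eliminating $a_1+a_{N-1}$ from (S5) and (S6), and using (S2), gives $\lambda=M(\alpha)$. ∎

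### S1.2 The general case

**Lemma 2.** *Let $\Delta=Z-Z'$, where $Z,Z'$ are i.i.d., and let $g=P(|\Delta|<1)$. Then $P(|\Delta|<2)\le\Psi(g)$, and $P(|\Delta|<j+1)\le(2j+1)g$ for every integer $j\ge1$.*

The second assertion is the bound of [5], written for open intervals.

*Proof.* For a constant $c$, consider the bounded kernel
$$J(x,y)=1\{|x-y|<j+1\}-c\,1\{|x-y|<1\}.$$
Suppose first that $Z$ has finite support. If two atoms $x,y$ satisfy $|x-y|<1$, then $J(x,x)=J(y,y)=J(x,y)$. Hence $E\,J(Z,Z')$ is affine in the amount of mass transferred between them, and one of the two can be emptied without decreasing it.

After finitely many such steps, the atoms are at least 1 apart. If $a_1,a_2,\dots$ are their masses from left to right, then
$$E\,J(Z,Z')\le\sum_{|i-l|\le j}a_ia_l-c\sum_i a_i^2 .$$
For $j=1$ and $c=1+2\cos\alpha$, the right side is $Q_\alpha(a)\le M(\alpha)$. For $c=2j+1$, it is at most 0 by the Cauchy–Schwarz inequality.

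For general $Z$, apply these bounds to the empirical distribution of $\ell$ independent copies and take expectations. The left side becomes $(1-1/\ell)E\,J(Z,Z')+(1-c)/\ell$. Let $\ell\to\infty$, and take the infimum over $\alpha$ for the first assertion. ∎

### S1.3 The equality cases

Let $N\ge3$ and $\alpha=2\pi/N$. The formula defining $a^{N-1,\alpha}$ also vanishes at $i=N$, because $\cos(\pi+\alpha/2)=\cos(\pi-\alpha/2)$. Thus $a^{N-1,\alpha}$ and $a^{N,\alpha}$ both satisfy (S3) for all $1\le i\le N-1$, and so do their convex combinations.

Start at the point mass $a^{2,2\pi/3}$. For $N=3,4,\dots$, follow the segment from $a^{N-1,2\pi/N}$ to $a^{N,2\pi/N}$, and then follow $a^{N,\alpha}$ as $\alpha$ decreases to $2\pi/(N+1)$. This is a continuous path of probability vectors, each of which satisfies $Q_\alpha(a)=M(\alpha)$ for some $\alpha$.

Along the path, $\sum a_i^2$ starts at 1 and tends to 0, since $a_i^{N,\alpha}\le4/N$. It therefore takes every value $g\in(0,1]$. If $Z$ has the corresponding law, then $P(Z=Z')=g$ and
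$$P(|Z-Z'|<2)=(1+2\cos\alpha)g+M(\alpha)\ge\Psi(g).$$
Together with Lemma 2, this proves Theorem 1. ∎

### S1.4 Properties of Ψ

As an infimum of affine functions with slopes in $[0,3]$, the function $\Psi$ is concave, nondecreasing and continuous. The upper bounds in (3) come from $\alpha\downarrow0$, $\alpha=\pi/2$ and $\alpha=2\pi/3$. In particular, $\Psi(0)=0$.

Applying Theorem 1 to the uniform law on $\{1,\dots,N\}$ gives $\Psi(1/N)\ge(3N-2)/N^2$. Thus $\Psi(1/2)=1$, and the rest of (3) follows from concavity and monotonicity.

Finally, for $N\ge3$ we have $a_i^{N,2\pi/N}=(1-\cos(2\pi i/N))/N$, whose squares sum to $3/(2N)$. Since $M(2\pi/N)=(2-2\cos(2\pi/N))/N$, Section S1.3 gives (4).

## S2 Proofs of Theorems 2 and 3

### S2.1 The separation left by residualization

Let $R_1$ and $R_0$ have the laws of $R$ given $Y=1$ and $Y=0$. Take them independent of each other and of the errors, and put $D=R_1-R_0$. The following bound uses the quadratic majorant from the proof of Cantelli's inequality.

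**Lemma 3.** *We have $E[D]=m$ and $E[D^2\,1\{D\ge1\}]\le\theta$.*

*Proof.* Orthogonality of the projection gives $E[R]=0$ and $E[RY]=E[R^2]=mpq$. Hence $E[R_1]=mq$, $E[R_0]=-mp$ and $E[D]=m$. By the law of total variance,
$$p\operatorname{Var}(R_1)+q\operatorname{Var}(R_0)=mpq-m^2pq=pqm\rho .$$
Since $p\le q$, it follows that $\operatorname{Var}(D)\le qm\rho$. For $x\ge1$ we have $x-pm\ge(1-pm)x$, and $1-pm=\rho+qm$. Therefore
$$E[D^2\,1\{D\ge1\}]\le\frac{E[(D-pm)^2]}{(1-pm)^2}\le\frac{qm\rho+q^2m^2}{(\rho+qm)^2}=\theta .\qquad∎$$

**Lemma 4.** *Fix $p$, $\rho$ and $\varepsilon>0$, and put $v=qm/\rho$ and $\theta_\varepsilon=v/(v+(1+\varepsilon)^2)$. Let $A=0$ for controls. For cases, let $A=-\varepsilon$ with probability $\theta_\varepsilon$, and $A=1+v/(1+\varepsilon)$ otherwise. Then $\operatorname{Cor}(A,Y)^2=\rho$, the variable $R_0$ is constant, and*
$$D=\begin{cases}u:=1+\rho\varepsilon&\text{with probability }\theta_\varepsilon,\\ d:=m\big(1-q/(1+\varepsilon)\big)\in(0,1)&\text{otherwise.}\end{cases}$$
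*Moreover, $\theta_\varepsilon\to\theta$ as $\varepsilon\downarrow0$.*

*Proof.* Among cases, $A$ has mean 1 and variance $v$. So $\operatorname{Cov}(A,Y)=pq$ and $\operatorname{Var}(A)=pq+pv=pq/\rho$. Hence $\operatorname{Cor}(A,Y)^2=\rho$ and $L=pm+\rho A$. It follows that $R_0=-pm$, and that $D$ has the law of $1-\rho A$ among cases. Finally, $v/(v+1)=\theta$. ∎

With this confounder and $X=A+Y+Z$, we may shift $S_r$ so that controls score $Z$ and cases score $D+Z$. In the next two subsections we use the lattice spacing $h=1+\rho\varepsilon/2$, which satisfies
$$0<d<1<h<u<2h.\tag{S7}$$

### S2.2 Proof of Theorem 2

Let $\Delta=Z-Z'$ and $K(x)=E[\operatorname{sgn}(x+\Delta)]$. Since the errors are independent of $(\boldsymbol A,Y)$,
$$G_c=K(1),\qquad G_r=E[K(D)].$$
The function $K$ is nondecreasing. By the symmetry of $\Delta$, for $x>0$,
$$K(x)=P(|\Delta|<x)+\tfrac12P(|\Delta|=x).$$

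Write $g=G_c$, so that $P(|\Delta|<1)\le g$. For $x\le1$ we have $K(x)\le g$. For $1\le x<2$, Lemma 2 gives $K(x)\le\Psi(g)$. For $j\le x<j+1$ with an integer $j\ge2$, Lemma 2 and (3) give
$$K(x)-g\le\min\{2jg,\,1-g\}\le2j\min\{g,\,1-g\}\le j^2(\Psi(g)-g).$$
Hence, for every real $x$,
$$K(x)\le g+(\Psi(g)-g)\,x^2\,1\{x\ge1\}.$$
Taking the expectation at $x=D$ and applying Lemma 3 proves the inequality.

For sharpness, use the confounder of Lemma 4, and let $Z/h$ have the extremal law of Theorem 1 for the given $g$. Then $K=g$ on $(0,h)$ and $K=\Psi(g)$ on $(h,2h)$. By (S7),
$$G_c=g,\qquad G_r=(1-\theta_\varepsilon)g+\theta_\varepsilon\Psi(g).$$
Let $\varepsilon\downarrow0$. ∎

### S2.3 Proof of Theorem 3

Write $e=\mathrm{ERR}_c$ and $\delta=\min\{e,\,p(1-e/q)\}$. Let $F$ be the distribution function of $Z$, and put
$$H(x,y)=q(1-F(x))+pF(y).$$
The error of $S_c$ at threshold $x$ is $H(x,x-1)$, which is at least $e$. Since $p\le q$, this implies
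$$F(x)-F(x-1)\le1-e/q\quad\text{for every }x.\tag{S8}$$

If $s\le1$, then $H(x,x-s)\ge e$. If $s>1$, let $j=\lceil s\rceil-1$, so that $1\le j\le s^2$. Applying (S8) to $j$ consecutive unit intervals gives
$$H(x,x-s)\ge\max\{0,\ e-jp(1-e/q)\}\ge e-j\delta\ge e-s^2\delta .$$
The error of $S_r$ at threshold $t$ is $E[H(t-R_0,\,t-R_0-D)]$. By Lemma 3, it is at least
$$e-\delta\,E[D^2\,1\{D>1\}]\ge e-\theta\delta .$$

For sharpness, fix $e\in[0,p)$. Let $Z$ be supported on $h\mathbb Z$, with tails $T_i=P(Z\ge ih)$ given by
$$T_i=1\ \ (i\le0),\qquad T_1=1-\frac\delta p,\qquad T_{i+1}=\max\Big\{0,\frac{pT_i-(p-e)}q\Big\}\ \ (i\ge1).$$
As $p\le q$ and $e<p$, this sequence is nonincreasing and reaches 0 after finitely many steps. Note that $qT_2=e-\delta$.

An interval $(x-1,x]$ contains at most one lattice point. If it contains none, then $H(x,x-1)\ge p$. If it contains $ih$, then
$$H(x,x-1)=qT_{i+1}+p(1-T_i).$$
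For $i<0$ this equals $q$. For $i=0$ it is at least $e$, because $T_1\ge e/q$. For $i\ge1$ it is at least $e$ by the recursion, with equality at $i=1$. Hence $\mathrm{ERR}_c=e$.

Now use the confounder of Lemma 4, and threshold the shifted score $S_r$ at $h$. By (S7), a control is misclassified exactly when $Z\ge2h$, and a case exactly when $D=d$ and $Z=0$. Thus
$$\mathrm{ERR}_r\le qT_2+p(1-\theta_\varepsilon)(1-T_1)=e-\theta_\varepsilon\delta .$$
Let $\varepsilon\downarrow0$. ∎

## S3 Proof of Theorem 4

Here $L=P(Y=1\mid\boldsymbol A)$. Let $L_1$ and $L_0$ be its values for a case and an independent control. Then $D=1-L_1+L_0<2$ almost surely. With $g=G_c$, the bounds on $K$ in Section S2.2 give
$$G_r\le g+(\Psi(g)-g)\,P(L_1<L_0).$$

Order the levels so that $L$ is nondecreasing. Let $x_i$ and $y_i$ be the probabilities of level $i$ among cases and controls. For $i<j$, Bayes' rule gives $x_iy_j\le x_jy_i$. Hence $x_iy_j\le s_is_j$, where $s_i=\sqrt{x_iy_i}$. Since $\sum s_i\le1$,
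$$P(L_1<L_0)\le\sum_{i<j}s_is_j\le\frac{k-1}{2k}\Big(\sum_i s_i\Big)^2\le\frac{k-1}{2k}.$$

For sharpness, make the levels equally likely, and let the probability of a case at level $i$ be $p+\eta(i-(k+1)/2)$ for small $\eta>0$. Let $Z/(1+\eta/2)$ have the extremal law of Theorem 1 for $g$. Then $G_c=g$. Also, $K(D)=\Psi(g)$ when $L_1<L_0$, and $K(D)=g$ otherwise. As $\eta\downarrow0$, we have $P(L_1<L_0)\to(k-1)/(2k)$. ∎

## S4 Proof of Theorem 5

Use the confounder of Lemma 4. Fix $\tau\in(1,u)$, and let
$$Z\sim N(0,\sigma^2),\qquad \sigma^2=\frac{\tau^2}{2\log(1/p)} .$$
Limits are taken as $p\to0$, with $\rho$, $\varepsilon$ and $\tau$ fixed. For each fixed $x>0$, the Gaussian tail estimate gives
$$P(Z>x)=p^{\,x^2/\tau^2+o(1)}.\tag{S9}$$
Also,
$$P(D=d)\to\eta_0:=\frac{\rho(1+\varepsilon)^2}{m+\rho(1+\varepsilon)^2}.$$

The Bayes threshold for $S_c$ is $\frac12+\sigma^2\log(q/p)$, which tends to $(1+\tau^2)/2>1$. The Bayes rule therefore misses a fraction $1-o(1)$ of the cases. Since $\mathrm{ERR}_c\le p$, we have $\mathrm{ERR}_c/p\to1$.

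### S4.1 The best threshold

Threshold the shifted score $S_r$ at a fixed point of $(\tau,u)$. By (S9), false positives have probability $o(p)$. False negatives have probability $p(\eta_0+o(1))$. Thus $\limsup\mathrm{ERR}_r/\mathrm{ERR}_c\le\eta_0$, and $\eta_0\to\rho$ as $\varepsilon\downarrow0$. Together with (5), this proves part (a).

### S4.2 Logistic regression

Take $\varepsilon=1$ and $\tau^2=1+\rho^2$. Then
$$u=1+\rho,\qquad u^2-\tau^2=2\rho,\qquad E[u-D]=2\rho,\qquad d\to m/2 .$$
Moreover, $\eta_0=4\rho/(1+3\rho)\le\sqrt{2\rho}$, because $(1+3\rho)^2\ge8\rho$.

Write $S$ for the shifted score. Both its class distributions have full support, so the population logistic fit $f$ exists. The score equations imply $\operatorname{Cov}(f(S),S)=\operatorname{Cov}(Y,S)>0$. Hence
$$f(s)=\frac1{1+e^{-b(s-t)}}\quad\text{with }b>0,$$
and the classifier thresholds $S$ at $t$. The two score equations can be written as
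$$\kappa:=E[1-f(D+Z)]=\frac qp\,E[f(Z)],\tag{S10}$$
$$\xi:=\frac{E[Zf(Z)]}{E[f(Z)]}=\frac{E[(D+Z)(1-f(D+Z))]}{\kappa}.\tag{S11}$$
With $\beta=b\sigma^2$, Gaussian integration by parts gives
$$\xi=\beta\,\frac{E[f(Z)(1-f(Z))]}{E[f(Z)]}\le\beta .\tag{S12}$$

By (S10), $f(0)/2\le E[f(Z)]\le p/q$. For small $p$, it follows that
$$bt\ge\log\frac q{4p}\to\infty .\tag{S13}$$
In particular, $b\to\infty$ whenever $t$ stays bounded. It suffices to prove part (b) along subsequences on which $t\to t_0\in[0,\infty]$ and $\kappa\to\kappa_0\in[0,1]$.

*Step 1: $t_0>\tau$.* Since $P(Z>t)\le2E[f(Z)]\le2p/q$, (S9) gives $t_0\ge\tau$. Suppose that $t_0=\tau$. Because $d<1<\tau<u$, we have $f(1)\to0$, and $1-f(D+Z)-1\{D=d\}\to0$ in probability. The last expression in (S11) then gives $\xi\to m/2$.

We must have $\beta\ge1$ eventually. Otherwise, along a subsequence, $f(1)\ge\frac12e^{-(t-1)/\sigma^2}$, and so
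$$E[f(Z)]\ge f(1)P(Z>1)\ge p^{\,(2\tau-1)/\tau^2+o(1)} .$$
Since $2\tau-1<\tau^2$, this contradicts $E[f(Z)]\le p/q$.

Put $\omega=E[f(Z)1\{Z\le1\}]/E[f(Z)]$. By (S12), $\xi\ge(1-f(1))\,\omega$. By the definition of $\xi$,
$$\xi\ge1-\omega-\frac{f(0)\,E|Z|}{E[f(Z)]}\ge1-\omega-2\sigma .$$
Adding the two bounds gives $\liminf\xi\ge1/2>m/2$, a contradiction.

*Step 2: $\kappa_0\le\sqrt{2\rho}$.* Suppose not. Then $t_0\ge u$, since $t_0<u$ would give $f(u+Z)\to1$ in probability, and hence $\kappa_0\le\eta_0\le\sqrt{2\rho}$. Since $D\le u$, (S11) and (S12) give
$$\beta\ge\xi\ge u-\frac{E[u-D]+E|Z|}{\kappa}\ge u-\frac{2\rho+\sigma}{\kappa}.$$
Choose $r$ with $2\rho/\kappa_0<r<\sqrt{2\rho}$. Eventually $\beta\ge u-r>0$, so that for every $z$,
$$f(z)\le\min\{1,e^{b(z-t)}\}\le e^{(u-r)(z-t)/\sigma^2}.$$
Taking expectations,
$$E[f(Z)]\le p^{\,(2(u-r)t-(u-r)^2)/\tau^2}.$$
The exponent has lower limit at least $(u^2-r^2)/\tau^2>1$. By (S10), $\kappa\to0$, a contradiction.

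*Step 3: the error rate.* By Step 1 and (S9), false positives have probability $o(p)$.

If $t_0=\infty$, then (S13) gives $f(D+Z)\to0$ in probability, so $\kappa_0=1$. Step 2 excludes this because $\rho<1/2$. Thus $t$ is bounded, and (S13) gives $b\sigma\to\infty$. The density of $D+Z$ is at most $1/\sigma$, so for every $C>0$,
$$\kappa\ge\frac{P(D+Z\le t-C/b)}{1+e^{-C}}\ge\frac{P(D+Z\le t)-C/(b\sigma)}{1+e^{-C}} .$$
Letting $p\to0$ and then $C\to\infty$ yields $\limsup P(D+Z\le t)\le\kappa_0\le\sqrt{2\rho}$.

The total error is therefore at most $p(\sqrt{2\rho}+o(1))$. Since $\mathrm{ERR}_c/p\to1$, this proves part (b). ∎
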